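# The size of the likelihood ratio test for Gaussian total positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio test of the hypothesis that a centered Gaussian distribution in dimension $p\ge3$ is multivariate totally positive of order two ($\mathrm{MTP}_2$). For every sample size $n\ge p$ we give a lower bound on the size of the test, using stars whose edges live on widely separated scales. We prove that this bound is asymptotically exact whenever $p/n\to0$. For fixed $p$ and every level between $0.001$ and $0.1$, the smallest critical value that is asymptotically valid uniformly over the hypothesis is a quantile of the mixture $\frac18\chi^2_{d-1}+\frac38\chi^2_d+\frac38\chi^2_{d+1}+\frac18\chi^2_{d+2}$, where $d=(p-1)(p-2)/2$. Calibrating the test at independence, where all constraints are active, gives a size that tends to one as $p\to\infty$ with $n\ge p$. After suitable conditioning, however, independence is least favourable, and this yields a valid $p$-value for every $n>p$.

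## 1. Introduction

A nonsingular Gaussian distribution is $\mathrm{MTP}_2$ exactly when its concentration matrix $K=\Sigma^{-1}$ has no positive entry off the diagonal [10]. We write $\mathcal M^p$ for the cone of such positive definite matrices, the symmetric M-matrices. Slawski and Hein [16] and Lauritzen, Uhler and Zwiernik [12] developed maximum likelihood estimation in this model. Soloff, Guntuboyina and Jordan [18] determined its accuracy in high dimensions.

Less is known about testing the model. In [12, Section 6] it is pointed out that the likelihood ratio statistic should be asymptotically a mixture of $\chi^2$ distributions, and the problem is left open. The mixture depends on the unknown $K$. To use a fixed critical value, one needs the worst case over $\mathcal M^p$.

Let $S$ be the sample covariance matrix of $n\ge p\ge3$ independent observations from $\mathcal N(0,\Sigma)$, and put $\ell(K;S)=\log\det K-\operatorname{tr}(KS)$. Let $\hat K=\hat\Sigma^{-1}$ maximize $\ell$ over $\mathcal M^p$. By [16] and [12, Proposition 2.2], $\hat\Sigma$ has the largest determinant among the positive definite matrices satisfying

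$$\hat\Sigma_{ii}=S_{ii},\qquad \hat\Sigma_{ij}\ge S_{ij}\quad(i\ne j).\tag{1}$$

It is also the only such matrix with

$$\hat K_{ij}\le0,\qquad \hat K_{ij}(\hat\Sigma_{ij}-S_{ij})=0\quad(i\ne j).\tag{2}$$

The nonzero off-diagonal entries of $\hat K$ define the *ML graph* $\hat G$. Since $\operatorname{tr}(\hat KS)=p$, the likelihood ratio statistic is

$$\Lambda=n\{\ell(S^{-1};S)-\ell(\hat K;S)\}=n\log\frac{\det\hat\Sigma}{\det S}.$$

We are interested in

$$\operatorname{size}_{n,p}(x)=\sup_{K\in\mathcal M^p}P_K(\Lambda>x).$$

The limit of $\Lambda$ at a fixed $K$ follows from the theory of Chernoff [4]; see Shapiro [15], and Bartolucci and Forcina [3] for binary $\mathrm{MTP}_2$ models. There are two customary ways to remove the dependence on $K$. One is to calibrate at a point where all constraints are active, which here means independence. Wolak [20] warned that this can fail when the information matrix varies with the parameter. The other is the general bound $\frac12\chi^2_{N-1}+\frac12\chi^2_N$ for $N$ inequalities, due to Perlman [14] and Kodde and Palm [11], with $N=\binom p2$. We know of no earlier result that identifies the worst case for Gaussian total positivity.

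Neither choice gives the right answer in general. Put $d=\binom{p-1}2$, the number of edges missing from a spanning tree. Theorem 2.1 bounds the size from below for all $n\ge p$. Theorem 3.6 shows that the bound is asymptotically exact when $p/n\to0$. For fixed $p$ and levels in $[0.001,0.1]$, the least favourable limit law is the mixture

$$\tfrac18\chi^2_{d-1}+\tfrac38\chi^2_d+\tfrac38\chi^2_{d+1}+\tfrac18\chi^2_{d+2}.\tag{3}$$

It is approached by a nearly degenerate star together with two isolated variables.

**Example 1.1.** Take $p=32$, the dimension of the personality data in [12, Section 5], and let $n\to\infty$. Under independence the limit of $\Lambda$ has mean $248$ and variance $620$. The law (3) has mean $465.5$ and variance $931.75$. By Cantelli's inequality, the upper $5\%$ point of the first law is below $357$, and the second law exceeds $357$ with probability above $0.92$. A nominal $5\%$ test calibrated at independence therefore has asymptotic size above $92\%$. The general bound has mean $495.5$ and errs in the other direction, by about one standard deviation.

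Section 2 contains the construction and compares the resulting limit laws. Section 3 proves the matching upper bound. Section 4 examines calibration at independence, and Section 5 gives the conditional test. Section 6 states what remains open.

## 2. Stars with separated scales

In this section we construct null distributions under which $\Lambda$ is large. Let $\Lambda^{\rm ind}_c$ have the distribution of the statistic for $c$ independent variables and $n$ observations, with $\Lambda_1^{\rm ind}=0$. Let $\xi_2=0$ and

$$\xi_k=-n\log\beta_k,\qquad \beta_k\sim\operatorname{Beta}\Big(\frac{n-k+1}2,\frac{k-2}2\Big),\qquad 3\le k\le p.$$

Taking all these variables independent, define

$$L_c=\Lambda_c^{\rm ind}+\sum_{k=c+1}^p\xi_k,\qquad 1\le c\le p.$$

The law of $L_1$ is the classical null law for testing a tree model against the saturated model.

**Theorem 2.1.** *For all $n\ge p\ge3$ and all $x$,*

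$$\operatorname{size}_{n,p}(x)\ \ge\ \max_{1\le c\le p}P(L_c>x).$$

*Proof.* Fix $c$ and put $C=\{1,\dots,c\}$. Let $Y\sim\mathcal N(0,I_p)$, let $0<\varepsilon<1$, and define $X=M_\varepsilon Y$ by

$$X_a=Y_a\quad(a\le c),\qquad X_k=Y_1+\varepsilon^kY_k\quad(k>c).$$

The concentration matrix of $X$ has quadratic form $\sum_{a\le c}x_a^2+\sum_{k>c}\varepsilon^{-2k}(x_k-x_1)^2$, so it lies in $\mathcal M^p$. If $T$ is the sample covariance matrix of $Y$, then $S=M_\varepsilon TM_\varepsilon^\top$. We fix $T\succ0$ and let $\varepsilon\to0$.

Define a covariance matrix $\Gamma$ as follows. Its block $\Gamma_{CC}$ is the $\mathrm{MTP}_2$ estimate based on $T_{CC}$. Each coordinate $k>c$ equals $T_{1k}/T_{11}$ times the first coordinate, plus independent noise of variance $T_{kk\cdot1}=T_{kk}-T_{1k}^2/T_{11}$. Then $\Gamma$ and $T$ agree on the diagonal and at the positions $(1,k)$ with $k>c$.

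Let $E$ be the symmetric matrix with

$$E_{ab}=1\quad(a\ne b\text{ in }C),\qquad E_{kk}=-1,\quad E_{1k}=\varepsilon^k/2\quad(k>c),$$

and zeros elsewhere. Fix $\eta>0$ so small that $\Gamma+\eta E\succ0$ for all $\varepsilon$, and put $\Delta=M_\varepsilon(\Gamma+\eta E-T)M_\varepsilon^\top$. The diagonal of $\Delta$ vanishes. For distinct $a,b\in C$ we have $\Delta_{ab}\ge\eta$. For $k>c$, the remaining entries satisfy

$$\begin{aligned}
\Delta_{1k}&=\eta\varepsilon^{2k}/2,\\
\Delta_{ak}&\ge\eta+\varepsilon^k(\Gamma_{ak}-T_{ak})&&(2\le a\le c),\\
\Delta_{kl}&=\eta(\varepsilon^{2k}+\varepsilon^{2l})/2+\varepsilon^{k+l}(\Gamma_{kl}-T_{kl})&&(l>k).
\end{aligned}$$

All of these are positive for small $\varepsilon$. In the last line this uses $\varepsilon^{k+l}=o(\varepsilon^{2k})$, which is the reason for separating the scales.

Thus $M_\varepsilon(\Gamma+\eta E)M_\varepsilon^\top$ satisfies (1), and its determinant is at most $\det\hat\Sigma$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives

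$$\liminf_{\varepsilon\to0}\Lambda\ \ge\ n\log\frac{\det\Gamma}{\det T}
=n\log\frac{\det\Gamma_{CC}}{\det T_{CC}}-n\sum_{k>c}\log\frac{T_{kk\cdot1,\dots,k-1}}{T_{kk\cdot1}}.\tag{4}$$

Here $T_{kk\cdot1,\dots,k-1}$ is the residual variance after regression on the first $k-1$ variables. Given the data on those variables, the $k$th ratio has the law of $\beta_k$, and it equals one if $k=2$. The right side of (4) is therefore distributed as $L_c$. Fatou's lemma completes the proof. $\square$

Now fix $p$ and let $n\to\infty$. Then $\xi_k$ converges in distribution to $\chi^2_{k-2}$. At the identity the information matrix is diagonal, and the tangent cone of $\mathcal M^c$ is the product of $\mathbb R^c$ and an orthant. By [4], $\Lambda_c^{\rm ind}$ converges to a sum of $\binom c2$ independent copies of $\max(Z,0)^2$, with $Z$ standard normal. Hence, for $x>0$,

$$P(L_c>x)\to F_c(x):=P(\chi^2_{D_c}>x),\qquad D_c\sim d-\binom{c-1}2+\operatorname{Bin}\Big(\binom c2,\frac12\Big).\tag{5}$$

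The function $F_p$ corresponds to independence, and $F_3$ is the tail of (3).

**Proposition 2.2.** *Let $x\ge d+1$, and if $p\ge4$ assume also that $x\le16(d-1)$. Then $\max_cF_c(x)=F_3(x)$. For every $\alpha\in[0.001,0.1]$, the solution $x_\alpha$ of $F_3(x_\alpha)=\alpha$ lies in this range.*

*Proof.* Let $f_k$ and $g_k$ be the tail and the density of $\chi^2_k$ at $x$, with $f_0=0$. Integration by parts and log-convexity of the gamma function give

$$f_{k+2}-f_k=2g_{k+2}\quad(k\ge0),\qquad \sqrt{\frac x{k+1}}\le\frac{g_{k+2}}{g_{k+1}}\le\sqrt{\frac xk}\quad(k\ge1).$$

Clearly $F_1\le F_2$. Also $F_3-F_2=(g_{d+2}-g_{d+1})/4$, which is nonnegative for $x\ge d+1$.

Let $3\le c\le p-1$. We may write $D_{c+1}=D_c+1-B$ with an independent $B\sim\operatorname{Bin}(c,\frac12)$. We may also write $D_c=D'+B'$, where $B'$ is a fair Bernoulli variable independent of $D'$ and

$$D'\ge d_c:=d-\binom{c-1}2\ge p-2.$$

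Since $f_k$ increases with $k$ and $P(B\ge2)\ge\frac12$,

$$F_c-F_{c+1}\ \ge\ \tfrac12\,\mathbb E(f_{D_c}-f_{D_c-1})-2^{-c}\,\mathbb E(f_{D_c+1}-f_{D_c})
=\mathbb E\big(\tfrac12g_{D'+1}-2^{-c}g_{D'+2}\big).$$

This is nonnegative if $x\le4^{c-1}d_c$. For $c=3$ that is our assumption. For larger $c$ it follows by induction, because $d_{c-1}=d_c+c-2\le2d_c$.

It remains to locate $x_\alpha$. A variable with a log-concave density exceeds its mean with probability at least $1/e$. Hence

$$F_3(d+1)\ge F_2(d+1)\ge\tfrac12P(\chi^2_{d+1}>d+1)\ge\frac1{2e}>0.1.$$

If $p\ge4$, then $d\ge3$, and the exponential Markov inequality with parameter $0.4$ gives

$$F_3(16(d-1))\le5^{(d+2)/2}e^{-6.4(d-1)}<0.001.\qquad\square$$

## 3. The size of the test

We now show that, when $p/n\to0$, no null distribution is asymptotically worse than these stars. We use the standard facts that the inverse of an M-matrix is entrywise nonnegative and that margins of $\mathrm{MTP}_2$ Gaussian distributions are $\mathrm{MTP}_2$ [10].

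It is convenient to standardize by the true covariance matrix. Put $T=\Sigma^{-1/2}S\Sigma^{-1/2}$, which is the sample covariance matrix of standard normal data. Then

$$\Lambda=\Lambda_0-\Phi,\qquad \Lambda_0=n(\operatorname{tr}T-\log\det T-p),\qquad \Phi=n\{\ell(\hat K;S)-\ell(K;S)\}.\tag{6}$$

The law of $\Lambda_0$ does not depend on $K$, and $\Phi\ge0$ under the hypothesis. An upper bound on $\Lambda$ thus amounts to a lower bound on the gain $\Phi$ from fitting the model.

### 3.1. Fixed dimension

Limits at a fixed $K$ do not control the size, so we follow arbitrary sequences of parameters, as in [2].

**Proposition 3.1.** *Fix $p$. For every sequence $K_n\in\mathcal M^p$ and every $x>0$,*

$$\limsup_{n\to\infty}P_{K_n}(\Lambda>x)\le\max_cF_c(x).$$

*Proof.* We pass to subsequences freely and suppress the index $n$. Since $\Lambda$ is invariant under rescaling the variables, we may assume that $\Sigma$ has unit diagonal and converges to a possibly singular matrix $R$. The path product inequality $\Sigma_{ik}\ge\Sigma_{ij}\Sigma_{jk}$ of Johnson and Smith [9] shows that $R_{ij}>0$ is an equivalence relation. Let $c$ be the number of its classes.

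*Step 1: the classes decouple.* Let $i\ne j$, and let $B$ be the set of the other indices. Inverting the marginal covariance matrix of $\{i,j\}$ gives

$$-\frac{\Sigma_{ij}}{1-\Sigma_{ij}^2}=K_{ij}-K_{iB}K_{BB}^{-1}K_{Bj}\le K_{ij}\le0.$$

So $K_{ij}\to0$ if $i$ and $j$ lie in different classes. Let $K'$ be obtained from $K$ by setting these entries to zero, and let $\Sigma'=(K')^{-1}$. As $\Sigma$ is bounded, $\Sigma^{1/2}K'\Sigma^{1/2}\to I$. Therefore

$$\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}\to I\qquad\text{and}\qquad\Sigma'\to R.\tag{7}$$

*Step 2: a spanning tree in each class.* Fix a class $A$ and a root $r\in A$. The numbers $u_i=\Sigma'_{ir}/\Sigma'_{rr}$, $i\in A$, have positive limits. Put

$$w_{ij}=-K_{ij}u_iu_j,\qquad b_{ij}=\sqrt{w_{ij}}\Big(\frac{e_i}{u_i}-\frac{e_j}{u_j}\Big),\qquad b_r=\frac{e_r}{\sqrt{\Sigma'_{rr}}}.$$

Then

$$K_{AA}=b_rb_r^\top+\sum_{i<j}b_{ij}b_{ij}^\top,$$

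because the two sides have the same off-diagonal entries and the same product with $u$.

In the inner product defined by $\Sigma'$, all these vectors have length at most one. By the Cauchy–Binet formula, the Gram determinants of their subsets of size $|A|$ sum to one. Choose the subset with the largest Gram determinant. It contains $b_r$, since $u^\top b_{ij}=0$ for all $i,j$. Its other members form a spanning tree of $A$, since the vectors along a cycle are dependent.

We may assume that these trees do not depend on $n$. Number the vertices so that each nonroot $i$ has a parent $i^*<i$, and write $b_i=b_{ii^*}$. Put $v_i=\Sigma^{1/2}b_i$ and $s_i=\Sigma^{1/2}e_i$. We may assume that these bounded vectors converge, to $\bar v_i$ and $\bar s_i$.

By (7) and the choice of the trees, the $\bar v_i$ form a basis of $\mathbb R^p$, and vectors from different classes are orthogonal. The unit vector $s_j$ lies in the span of the $v_k$ along the path from $j$ to its root. Since the $\bar v_k$ are independent, the same holds in the limit.

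*Step 3: a cone of feasible directions.* Consider

$$H=\sum_i\alpha_iv_iv_i^\top+\sum_{i\text{ nonroot}}\theta_i(v_is_{i^*}^\top+s_{i^*}v_i^\top)-\sum_{\text{roots }r<r'}\gamma_{rr'}(s_rs_{r'}^\top+s_{r'}s_r^\top),\tag{8}$$

with $\gamma_{rr'}\ge0$. Off the diagonal, $K+\Sigma^{-1/2}H\Sigma^{-1/2}$ differs from $K$ only at pairs of roots and on tree edges. At a pair of roots the entry does not increase. On the edge $ii^*$ it becomes

$$K_{ii^*}\big(1+\alpha_i-\theta_iu_{i^*}/\sqrt{w_{ii^*}}\big).$$

The weight $w_{ii^*}$ is bounded away from zero, because $\|v_i\|\le\sqrt{w_{ii^*}}\,(1/u_i+1/u_{i^*})$ and $\bar v_i\ne0$. Hence there is a $\delta>0$, independent of $n$, such that $K+\Sigma^{-1/2}H\Sigma^{-1/2}\in\mathcal M^p$ whenever all coefficients are at most $\delta$ in absolute value.

Let $\mathcal D$ be the cone of matrices (8) formed from the limiting vectors. The $2p-c$ generators in the first two sums are linearly independent. Indeed, suppose that a nontrivial combination vanishes, and let $i$ be the largest index with $(\alpha_i,\theta_i)\ne0$. Applying the combination to the $i$th vector of the basis dual to $(\bar v_k)$ gives $\alpha_i\bar v_i+\theta_i\bar s_{i^*}=0$, with the second term absent for a root. This is impossible, as $\bar s_{i^*}$ is a nonzero combination of earlier basis vectors.

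The generators in the third sum are orthogonal to these and to each other in the trace inner product. So $\mathcal D$ is the orthogonal product of a subspace of dimension $2p-c$ and an orthant of dimension $\binom c2$.

*Step 4: the limit.* The matrix $Z_n=\sqrt{n/2}\,(I-T)$ converges in distribution to a standard normal element $Z$ of the space of symmetric matrices. Let $\Pi$ be the projection onto $\mathcal D$. In (8), use the coefficients of $\sqrt{2/n}\,\Pi Z_n$. The resulting $H$ is feasible with probability tending to one, and $\sqrt{n/2}\,H=\Pi Z_n+o_P(1)$. When it is feasible, a second-order expansion gives

$$\Lambda\le n\big\{\operatorname{tr}((I+H)T)-\log\det((I+H)T)-p\big\}=\|Z_n-\Pi Z_n\|_F^2+o_P(1).$$

The orthogonal complement of the span of $\mathcal D$ has dimension

$$\binom{p+1}2-(2p-c)-\binom c2=d-\binom{c-1}2.$$

Thus $\|Z-\Pi Z\|_F^2$ has tail $F_c$. $\square$

### 3.2. Growing dimension

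When $p\to\infty$, compactness is no longer available, and we use the ML graph instead. By [12, Lemma 4.1], its components are those of the graph of positive sample correlations. We first show that there are few of them.

**Lemma 3.2.** *Let $\kappa$ be the number of components of $\hat G$. For every $K\in\mathcal M^p$ and every $k\le p$,*

$$P_K(\kappa\ge k)\le\binom pk2^{-\binom k2}.$$

*Proof.* If $i$ and $j$ lie in different components, then $S_{ij}\le\hat\Sigma_{ij}=0$. It suffices to show that $k$ given variables have pairwise nonpositive sample covariances with probability at most $2^{-\binom k2}$.

Let $\tilde K\in\mathcal M^k$ be their marginal concentration matrix. The likelihood ratio of $\tilde K$ to its diagonal part is

$$\Big(\frac{\det\tilde K}{\prod_i\tilde K_{ii}}\Big)^{n/2}\exp\Big(-n\sum_{i<j}\tilde K_{ij}S_{ij}\Big).$$

On the event in question this is at most one, by Hadamard's inequality. We may therefore assume that the variables are independent.

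Condition on the data for the first $j$ variables, and suppose that their sample covariances are nonpositive. Then $S_{1,j+1},\dots,S_{j,j+1}$ are jointly Gaussian and centered, with nonpositive correlations. By Slepian's inequality [17], they are all nonpositive with probability at most $2^{-j}$. Multiplying over $j<k$ gives the claim. $\square$

The face of $\mathcal M^p$ that contains $\hat K$ has dimension $p+|E(\hat G)|\ge2p-\kappa$. We convert this into a lower bound on $\Phi$ by Gaussian integration by parts. The link between the dimension of a face and degrees of freedom is familiar from Stein [19] and Meyer and Woodroofe [13].

**Proposition 3.3.** *Suppose that $p\to\infty$ and $p/n\to0$. For every $\varepsilon\in(0,1)$,*

$$\sup_{K\in\mathcal M^p}P_K\big(\Phi\le(2-2\varepsilon)p\big)\to0.$$

*Proof.* All estimates below are uniform in $K$. Write $T=Y^\top Y/n$, where $Y$ is an $n\times p$ standard normal matrix. Put $J=\Sigma^{1/2}\hat K\Sigma^{1/2}$ and $\Gamma=J^{-1}$, and let $\mu_1,\dots,\mu_p$ be the eigenvalues of $\Gamma$.

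By (1) and (2), $\operatorname{tr}(JT)=p$ and $\operatorname{tr}(T-\Gamma)=\operatorname{tr}(K(S-\hat\Sigma))\ge0$. Moreover,

$$\begin{aligned}
\Phi&=n\operatorname{tr}(T-\Gamma)+n\sum_i(\mu_i-1-\log\mu_i),\\
W:=n\operatorname{tr}\{(J-I)(I-T)\}&=n\operatorname{tr}(T-\Gamma)+n\sum_i(\mu_i+\mu_i^{-1}-2).
\end{aligned}$$

If $\Phi\le2p$, then $\mu_i-1-\log\mu_i\le2p/n$ for every $i$. Consequently, on $\{\Phi\le2p\}$ and for large $p$,

$$\max_i|\mu_i-1|=o(1),\qquad W\le(2+o(1))\Phi,\qquad n\|J-I\|_F^2\le5p.\tag{9}$$

We next compute derivatives. Adding the first-order optimality conditions at two points $T,T'\succ0$ gives

$$\operatorname{tr}\{\Gamma(J'-J)\Gamma'(J'-J)\}\le\operatorname{tr}\{(T-T')(J'-J)\}.$$

Since $\|J\|\le p/\lambda_{\min}(T)$, it follows that $J$ is locally Lipschitz in $T\succ0$. The envelope theorem gives $\nabla_Y\Phi=2V$, where $V=Y(I-J)$.

The sets $\{Y:\hat G=G\}$ are semialgebraic, so $\hat G$ is locally constant at almost every $Y$. At such a point, let $\mathcal L$ be the space of matrices $\Sigma^{1/2}B\Sigma^{1/2}$, with $B$ symmetric and supported on the diagonal and the edges of $\hat G$. Locally $J\in\mathcal L$ and $\Gamma-T\perp\mathcal L$. Let $(H_b)$ be a basis of $\mathcal L$ that is orthonormal for the inner product $\operatorname{tr}(\Gamma H\Gamma H')$. Differentiating the orthogonality relation yields

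$$\mathrm dJ=-\sum_bH_b\operatorname{tr}(H_b\,\mathrm dT),\qquad \frac{\partial J}{\partial Y_{ti}}=-\frac2n\sum_b(YH_b)_{ti}\,H_b.$$

Therefore

$$\operatorname{div}V-\langle Y,V\rangle=2Q-W,\qquad Q:=\sum_b\operatorname{tr}(H_bTH_b)\ge\frac{\lambda_{\min}(T)}{\|\Gamma\|^2}\,(2p-\kappa).\tag{10}$$

Put $h=\max\{(2-\varepsilon)p-\Phi,0\}$. Since $n>p$, almost every coordinate line consists of matrices of rank $p$, and $hV$ is locally Lipschitz along such lines. By (9), this field and its partial derivatives are bounded by a polynomial in $Y$. Gaussian integration by parts, $\mathbb E\operatorname{div}(hV)=\mathbb E\langle Y,hV\rangle$, thus applies and gives

$$\mathbb E\{h(2Q-W)\}=2\,\mathbb E\big(\|V\|_F^2\,1_{h>0}\big)\le10p\,\mathbb E\|T\|.\tag{11}$$

The extreme singular values of $Y$ lie in $[\sqrt n-\sqrt p-t,\sqrt n+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$ [6]. Hence $\mathbb E\|T\|=O(1)$. Together with Lemma 3.2, this also shows that the event

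$$\mathcal G=\{\lambda_{\min}(T)\ge1-\varepsilon/8,\ \kappa\le\varepsilon p/8\}$$

has probability tending to one.

Suppose that $h>0$ and $p$ is large. By (9) and (10), $2Q-W\ge\varepsilon p$ on $\mathcal G$, and $2Q-W\ge-5p$ off $\mathcal G$. As $h\le2p$, (11) implies

$$\varepsilon p\,\mathbb E(h1_{\mathcal G})\le O(p)+10p^2P(\mathcal G^c).$$

Thus $\mathbb Eh=o(p)$, and $P(h\ge\varepsilon p)\to0$ by Markov's inequality. $\square$

The next lemma shows that fitting a star gains no more than this, to first order.

**Lemma 3.4.** *Let $p\to\infty$ with $n\ge p$, and realize $L_1$ as the right side of (4) with $c=1$.*

1. *$\Lambda_0-L_1=2p+o_P(p)$.*
2. *$\operatorname{Var}L_1=O(p^2\log p)$.*
3. *If $p/n\to0$, then $(L_1-\mathbb EL_1)/p$ converges in distribution to $\mathcal N(0,1)$.*

*Proof.* Let $R_{ij}$ denote the correlations of $T$. Then

$$\Lambda_0-L_1=\sum_{k=1}^pn(T_{kk}-1-\log T_{kk})+\sum_{k=2}^p\{-n\log(1-R_{1k}^2)\}.$$

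Within each sum the terms are independent and identically distributed, with mean tending to one and bounded variance. This proves the first claim.

Let $\psi$ be the digamma function. The $j$th cumulant of $\xi_k$ is

$$n^j\int_{(n-k+1)/2}^{(n-1)/2}|\psi^{(j)}(y)|\,dy,$$

and $|\psi^{(j)}(y)|\sim(j-1)!\,y^{-j}$ as $y\to\infty$. So $\operatorname{Var}\xi_k$ is $O(k)$ if $n\ge2p$, and $O(p^2/(n-k+1))$ otherwise. Summing over $k$ gives the second claim.

If $p/n\to0$, the $j$th cumulant of $L_1$ is $(1+o(1))\,2^{j-1}(j-1)!\,d$. Since $2d\sim p^2$, the third claim follows by the method of moments. $\square$

**Proposition 3.5.** *Let $p\to\infty$ with $n\ge p$. Uniformly in $x$,*

$$P(L_1>x)\le\operatorname{size}_{n,p}(x)\le P(L_1>x-3p)+o(1).$$

*If also $p/n\to0$, then $\operatorname{size}_{n,p}(x)=P(L_1>x)+o(1)$ uniformly in $x$.*

*Proof.* The first statement follows from Theorem 2.1, the inequality $\Lambda\le\Lambda_0$ and Lemma 3.4(1). If $p/n\to0$, then (6), Proposition 3.3 and Lemma 3.4 give

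$$\begin{aligned}
\operatorname{size}_{n,p}(x)&\le P\big(\Lambda_0>x+(2-2\varepsilon)p\big)+o(1)\\
&\le P(L_1>x-3\varepsilon p)+o(1)\\
&\le P(L_1>x)+3\varepsilon+o(1).
\end{aligned}$$

Now let $\varepsilon\to0$. $\square$

### 3.3. The least favourable law

**Theorem 3.6.** *Let $p=p_n\ge3$ satisfy $p/n\to0$. Then*

$$\sup_x\Big|\operatorname{size}_{n,p}(x)-\max_{1\le c\le p}P(L_c>x)\Big|\to0.$$

*For fixed $p$ and every $x>0$, $\operatorname{size}_{n,p}(x)\to\max_cF_c(x)$.*

*Proof.* Along subsequences we may assume that $p\to\infty$ or that $p$ is constant. In the first case, use Theorem 2.1 and Proposition 3.5.

In the second case, Theorem 2.1, (5) and Proposition 3.1 show that both functions converge to $\max_cF_c$ at every $x>0$. This limit is continuous and decreases from one to zero, since $D_1=d\ge1$. The functions are monotone, so the convergence is uniform. $\square$

Combining this with Proposition 2.2 gives the critical value announced in the introduction.

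**Corollary 3.7.** *Fix $p\ge3$ and $\alpha\in[0.001,0.1]$, and let $x_\alpha$ be the upper $\alpha$ point of (3). Then $\operatorname{size}_{n,p}(x_\alpha)\to\alpha$ as $n\to\infty$. Every smaller critical value has limiting size greater than $\alpha$.*

## 4. Calibration at independence

In this section we show that the failure in Example 1.1 becomes complete in high dimensions, whatever the sample size $n\ge p$.

**Proposition 4.1.** *Fix $\alpha\in(0,1)$ and let $p\to\infty$ with $n\ge p$. If $q_{n,p}$ is the upper $\alpha$ point of $\Lambda$ under independence, then $\operatorname{size}_{n,p}(q_{n,p})\to1$. Conversely, if $\operatorname{size}_{n,p}(x_{n,p})\le\alpha$, then $P_I(\Lambda>x_{n,p})\to0$.*

*Proof.* The point is that the estimator overfits heavily at independence; compare [18, Theorem 4]. Let $K=I$, let $R$ be the sample correlation matrix, and let $D$ be diagonal with $D_{ii}=\sqrt{S_{ii}}$. Put $A_{ij}=n^{-1/2}$ if $0<|i-j|\le p^{1/3}$ and $R_{ij}>2n^{-1/2}$, and put $A_{ij}=0$ otherwise.

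For large $p$ we have $\|A\|\le\frac12$. Then $D^{-1}(I-A)D^{-1}\in\mathcal M^p$ and $\log\det(I-A)\ge-\|A\|_F^2$. Since $\ell(D^{-2};S)\ge\ell(I;S)$,

$$\Phi\ge n\{\log\det(I-A)+\operatorname{tr}(AR)\}\ge n\|A\|_F^2.$$

The right side counts the nonzero entries of $A$. The correlations $R_{ij}$, $i<j$, are pairwise independent, and $P(R_{ij}>2n^{-1/2})$ has a positive limit. By Chebyshev's inequality there is a $\delta>0$ such that $\Phi\ge2\delta p^{4/3}$ with probability tending to one.

By Lemma 3.4, both $L_1$ and $\Lambda_0$ equal $\mathbb EL_1+o_P(p^{4/3})$. Put $y=\mathbb EL_1-\delta p^{4/3}$. Then $P_I(\Lambda>y)\to0$, while $\operatorname{size}_{n,p}(y)\ge P(L_1>y)\to1$. Both claims follow. $\square$

The stars of Section 2 are nearly singular. Calibration at independence also fails for covariance matrices with condition number close to one.

**Example 4.2.** Fix $\rho\in(0,1)$, and put $s=\pi^{-1}\arcsin\rho$ and $k=\lfloor sp/4\rfloor$. Let $\Sigma$ be a block diagonal correlation matrix with $p-2k$ singletons and $k$ pairs of correlation $\rho$. By [4], as $n\to\infty$, $\Lambda$ converges to the squared norm of the projection of a standard normal matrix onto the cone generated by

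$$K^{1/2}(e_ie_j^\top+e_je_i^\top)K^{1/2},\qquad K_{ij}=0.$$

Different pairs of blocks give orthogonal generators, and so contribute independent terms with bounded variances.

Two singletons contribute mean $\frac12$. A singleton and a pair give a planar cone of angle $\pi/2+\arcsin\rho$, and contribute mean $1+s$. Discarding the other terms, the mean of the limit exceeds its value $\frac12\binom p2$ under independence by at least

$$sk(p-2k)-k^2\ge skp/2.$$

This is of order $p^2$, whereas both standard deviations are $O(p)$. If $n\to\infty$ and then $p\to\infty$, the test calibrated at independence rejects this $\mathrm{MTP}_2$ distribution with probability tending to one.

## 5. Conditioning on the ML graph

By Proposition 4.1, every valid fixed critical value is very conservative at independence when $p$ is large. Conditioning avoids this. For normal means, tests that condition on the active constraints were developed in [1, 5, 21]. We combine that idea with the radial integral used in directional tests of equality constraints [7, 8].

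Let $n>p$, let $m$ be the number of nonedges of $\hat G$, and put $\Delta=\hat\Sigma-S$. If $\Delta=0$, set $\mathsf p=1$. Otherwise $\bar r=\sup\{r:\hat\Sigma-r\Delta\succ0\}$ lies in $(1,\infty)$, and we set

$$\mathsf p=\frac{\int_1^{\bar r}r^{m-1}\det(\hat\Sigma-r\Delta)^{(n-p-1)/2}\,dr}{\int_0^{\bar r}r^{m-1}\det(\hat\Sigma-r\Delta)^{(n-p-1)/2}\,dr}.$$

**Theorem 5.1.** *Let $n>p$.*

1. *For every $K\in\mathcal M^p$ and $\alpha\in(0,1)$, $P_K(\mathsf p\le\alpha)\le\alpha$.*
2. *If $G$ is an incomplete graph containing the graph of $K\in\mathcal M^p$, then $\mathsf p$ is uniform on $(0,1)$ given $\hat G=G$.*
3. *For fixed $p$ and fixed positive definite $K\notin\mathcal M^p$, $\mathsf p\to0$ in probability as $n\to\infty$.*

*Proof.* Fix a graph $G$ with $m\ge1$ nonedges. Let $S_G$ collect the entries of $S$ on the diagonal and on the edges. The estimate $\Sigma^G$ in the ordinary graphical model on $G$ depends only on $S_G$. By (1) and (2), $\hat G=G$ holds exactly when $(\Sigma^G)^{-1}$ is negative on every edge and $\Sigma^G-S$ is nonnegative. In that case $\hat\Sigma=\Sigma^G$.

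The Wishart density of $S$ is proportional to $(\det S)^{(n-p-1)/2}e^{-n\operatorname{tr}(KS)/2}$. Given $\hat G=G$ and $S_G$, the $m$ free entries of $\Delta$ therefore have density proportional to

$$\det(\hat\Sigma-\Delta)^{(n-p-1)/2}\,e^{n\operatorname{tr}(K\Delta)/2}$$

on the set where $\Delta\ge0$ and $\hat\Sigma-\Delta\succ0$.

Write $\Delta=tU$ with $\|U\|_F=1$, and condition also on $U$. Then $t$ has density proportional to

$$t^{m-1}\det(\hat\Sigma-tU)^{(n-p-1)/2}\,e^{-\lambda t},\qquad\lambda=-\tfrac n2\operatorname{tr}(KU).$$

The matrix $U$ is nonnegative with zero diagonal, so $\lambda\ge0$ for $K\in\mathcal M^p$. If $G$ contains the graph of $K$, then $\lambda=0$. Now $\mathsf p$ is the upper tail probability at the observed $t$, computed with $\lambda=0$. A positive $\lambda$ makes $t$ stochastically smaller. This proves the first two claims.

For the third, let $\varphi(r)=\log\det(\hat\Sigma-r\Delta)$. This function is strictly concave, and $\varphi'(0)=0$ by (2). It is thus decreasing, and

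$$\mathsf p\le(2\bar r)^m\exp\Big\{-\frac{n-p-1}2\big(\varphi(\tfrac12)-\varphi(1)\big)\Big\}.$$

The estimate is continuous in $S$, as shown in the proof of Proposition 3.3. If $K\notin\mathcal M^p$, then $\Delta$ converges in probability to a nonzero limit. Hence $\bar r$ has a finite limit and $\varphi(\frac12)-\varphi(1)$ has a positive limit. $\square$

## 6. Discussion

The cone $\mathcal M^p$ has full dimension, yet near some of its points it fits no better than a single tree. The ML graph is nearly connected, and when $p/n\to0$ this prevents the fit from being appreciably worse than that of a tree. These two facts determine the asymptotic size of the likelihood ratio test in that regime.

We have not determined the exact size when $p$ is proportional to $n$. There Proposition 3.5 leaves a gap of order $p$ in a critical value of order $p^2$. The proof of Proposition 3.3 does not extend, because a gain of order $p$ no longer forces the eigenvalues in (9) to be close to one. We also do not know whether Theorem 2.1 is an equality for every finite $n$. The validity of the conditional test does not depend on either question.
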